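# Likelihood inference in nearly linear time for irregular spatial data with an algebraic spectral tail

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood methods for irregular spatial data are often replaced by moment estimators because they are thought not to scale. We show that an algebraic spectral tail makes the Gaussian likelihood tractable for every layout of the sites, in any fixed dimension $d$. Consider a Gevrey-smooth spectral density of order $(1+|\omega|)^{-\gamma}$ with $\gamma>d$, such as a Matérn density of any smoothness. At any $N$ distinct sites, a deterministic algorithm computes the log-determinant of the covariance matrix, and a sparse representation of its inverse, to accuracy $\varepsilon$. The number of arithmetic operations is $N$ times a power of $\log(N/(q\varepsilon))$, where $q\le1$ is a lower bound on the spacing. No nugget is needed. We then allow the density below a cutoff frequency to be any function bounded above and away from zero. Kriging has the same cost, plus a term nearly linear in the size of the Nyquist grid covering the sites. For analytic families with a fixed number of bounded parameters, we find a near-maximizer of the likelihood over the whole parameter set at comparable cost. This holds deterministically for smooth densities, and with high probability for Gaussian data from a spline model with an algebraic tail.

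## 1. Introduction

Likelihood inference and kriging for a Gaussian random field both rest on the covariance matrix of the $N$ observations. Computing its determinant and inverse by Cholesky factorization takes of order $N^3$ operations. For a stationary field on $\mathbb R^d$ with spectral density $f$, the entries of this matrix are values of
$$K(h)=\int_{\mathbb R^d}e^{\mathrm i\omega\cdot h}f(\omega)\,d\omega .$$
Equally spaced sites on a line give a Toeplitz matrix, for which fast solvers exist. Irregular sites destroy that structure.

Interpolation is governed mainly by the behavior of $f$ at high frequencies [1]. For this reason Im, Stein and Zhu [2] proposed the semiparametric model
$$f(\omega)=g(\omega)\,I(\|\omega\|\le\omega_c)+\phi\,(\|\omega\|/\omega_c)^{-\gamma}\,I(\|\omega\|>\omega_c),\tag{1}$$
with $g$ a cubic spline in $\|\omega\|$, and fitted it by maximum likelihood. Yang and Zhu [3] objected that this fit is too expensive for large samples. They rounded the sites to a grid, estimated $g$ by the method of [4], and obtained $\gamma$ from empirical variograms. Their analysis covers $d=1$ and $1<\gamma<3$. Behind their paper lies the question of whether one must give up the likelihood in order to handle large irregular data sets.

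Many fast approximations to the likelihood are in use, for example [5, 6, 7], but guarantees of both speed and accuracy are limited. Exact fast methods exist for half-integer Matérn models on a line [8]. There are also fast spectral likelihoods for regular time series [9], and fast spectral estimators that avoid the likelihood at irregular sites [10].

The closest results that we know are those of Schäfer, Sullivan and Owhadi [11] and Schäfer, Katzfuss and Owhadi [12]. They prove nearly linear cost when the covariance is the Green's function of an elliptic boundary value problem of integer order. Their constants depend on the ratio of fill distance to separation, which is unbounded for Poisson or clustered sites. Angleitner, Faustmann and Melenk [13] prove that accurate hierarchical approximations to the inverse exist for a class of kernels that includes polyharmonic splines. For estimation, Stein, Chen and Anitescu [14] bound the efficiency lost through randomized score equations in terms of a condition number.

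We show that the likelihood need not be given up. Our results hold for arbitrary distinct sites, any fixed dimension and any real decay rate $\gamma>d$.

- For Gevrey-smooth densities with an algebraic tail, the likelihood, the kriging predictions and the kriging variances can be computed to any accuracy in nearly linear time. The layout of the sites enters only through the logarithm of the smallest spacing.
- In model (1), kriging takes nearly linear time for every measurable $g$ bounded above and away from zero. Here the grid of spacing $1/\omega_c$ covering the sites should have $O(N)$ cells, as it does with the cutoff recommended in [3].
- For analytic families with a fixed number of bounded parameters, the likelihood can be maximized globally at comparable cost. For nonsmooth $g$ the algorithm is randomized, and its guarantee is for Gaussian data.

The method removes one octave of the spectrum at a time. Because the tail is algebraic, each removal requires inverting a matrix with bounded condition number. Because the remaining spectrum is smooth on the scale of that octave, this matrix is nearly banded. Neither fact depends on the arrangement of the sites.

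Several ingredients have earlier sources. Recursions over scales appear in multiscale Kalman filtering [15], and well-conditioned localized scales underlie gamblets [16] and the results of [11, 12]. Kernel splitting across scales is used for fast summation in [17], and comparison of spectral densities is used for preconditioning in [18]. Our locality estimate adapts the conjugation method of Combes and Thomas [19] and the derivative bounds for inverses in [20]. We measure derivatives relative to the covariance matrix itself, which removes the need for separated sites. Random probing of a matrix logarithm is used in [21].

Section 2 describes the algorithms and Section 3 states the results. Section 4 discusses their limits. The proofs are in the Appendix.

## 2. Methodology

Let $X$ be a mean-zero stationary Gaussian field on $\mathbb R^d$ with spectral density $f$. At distinct sites $s_1,\dots,s_N$ we observe $Y_i=X(s_i)+e_i$. The errors are centered Gaussian variables, independent of $X$, with a diagonal covariance matrix $V$ that may be zero.

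We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. For an integrable function $g$, put
$$K[g]=\Big(\int e^{\mathrm i\omega\cdot(s_i-s_{i'})}g(\omega)\,d\omega\Big)_{i,i'\le N}.$$
Then $Y$ has covariance $\Sigma=K[f]+V$. Up to a constant, the log-likelihood is
$$\ell=-\tfrac12\log\det\Sigma-\tfrac12Y^T\Sigma^{-1}Y .$$
For an accuracy $\varepsilon\in(0,1/2)$ and a decay rate $\gamma>d$, define
$$q=\min\Big\{1,\min_{i\ne i'}|s_i-s_{i'}|\Big\},\qquad \Lambda=\log\frac{2N}{q\varepsilon},\qquad \nu=\frac{\gamma-d}{2}.$$

Sections 2.1 and 2.2 treat smooth densities. Section 2.3 adds an arbitrary low-frequency part and defines the estimator.

### 2.1. Splitting the spectral density into octaves

Fix $\sigma>1$. Let $\chi:\mathbb R^d\to[0,1]$ be even, equal to one for $|\omega|\le1/2$ and zero for $|\omega|\ge1$. We require $|\partial_a^n\chi|\le C^{n+1}n!^\sigma$ for every coordinate $a$ and every $n$. The usual bump function built from $\exp(-t^{-1/(\sigma-1)})$ has this property.

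Put $f_0=f$ and
$$f_j(\omega)=\{1-\chi(2^{-j}\omega)\}f(\omega)+2^{-j\gamma}\chi(2^{-j}\omega),\qquad j\ge1.\tag{2}$$
Thus $f_j$ keeps the tail of $f$ and replaces the low frequencies by a plateau of matching height. Let $K_j$ be its covariance function, and let $\Sigma_j=K[f_j]+V$.

The difference $f_j-f_{j+1}$ vanishes for $|\omega|\ge2^{j+1}$, so it can be represented exactly on a grid. Let
$$\psi(x)=(2\pi)^{-d}\int e^{\mathrm iu\cdot x}\chi(u/4)\,du,\qquad t_j(x)=2^{j\gamma}\int e^{\mathrm iu\cdot x}(f_j-f_{j+1})(2^ju)\,du .$$
For $i\le N$ and $k,l\in\mathbb Z^d$, define the matrices
$$\Phi_j(i,k)=2^{-j\nu}\psi(2^js_i-k),\qquad T_j(k,l)=t_j(k-l),\qquad R(l,k)=2^\nu\psi(l/2-k).$$
Lemma 1 in the Appendix shows that
$$\Sigma_j=\Sigma_{j+1}+\Phi_jT_j\Phi_j^T,\qquad \Phi_j=\Phi_{j+1}R.\tag{3}$$
In contrast to rounding the sites, this passage to a grid causes no aliasing.

### 2.2. Recursion from fine to coarse grids

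Let $E_j=\Sigma_j^{-1}\Phi_j$ and $G_j=\Phi_j^T\Sigma_j^{-1}\Phi_j$. These matrices obey the recursion
$$H_j=R^TG_{j+1}R,\qquad W_j=I+T_jH_j,\qquad G_j=H_jW_j^{-1},\qquad E_j=E_{j+1}RW_j^{-1}.\tag{4}$$
For every $J$,
$$\Sigma^{-1}=\Sigma_J^{-1}-\sum_{j<J}E_jT_jR^TE_{j+1}^T,\qquad \log\det\Sigma=\log\det\Sigma_J+\sum_{j<J}\log\det W_j.\tag{5}$$
The last determinants are well defined because $W_j-I$ has finite rank.

The algorithm is a sparse version of (4) and (5). For a large constant $C_0$, take
$$r=\lceil(C_0\Lambda)^\sigma\rceil,\qquad J=\lceil\log_2(r/q)\rceil .$$
Form $\tilde\Phi_j$, $\tilde T_j$ and $\tilde R$ by replacing $\psi(x)$ and $t_j(x)$ with zero for $|x|>r$.

At level $j$, call a node $k$ *near* the site $s_i$ if $|k-2^js_i|\le r$. The truncation $[\,\cdot\,]_j$ keeps an entry $(i,k)$ when $k$ is near $s_i$, and keeps an entry $(k,l)$ when both nodes are near a common site. It sets all other entries to zero.

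**Step 1.** Put $\Delta=K_J(0)I+V$, $\tilde E_J=\Delta^{-1}\tilde\Phi_J$ and $\tilde G_J=\tilde\Phi_J^T\tilde E_J$.

**Step 2.** For $j=J-1,\dots,0$, form $\tilde H_j=\tilde R^T\tilde G_{j+1}\tilde R$ and $\tilde W_j=I+\tilde T_j\tilde H_j$. The nonzero rows and columns of $\tilde W_j-I$ lie in
$$\mathcal A_j=\{k:\min_i|k-2^js_i|\le3r\}.$$
On this block, put $Z=I-b^{-1}\tilde W_j^T\tilde W_j$ for a large constant $b$, and compute
$$U_j=b^{-1}\sum_{n=0}^rZ^n\tilde W_j^T,\qquad L_j=\frac12\Big(\#\mathcal A_j\log b-\sum_{n=1}^r\frac{\operatorname{tr}Z^n}{n}\Big).\tag{6}$$
Extend $U_j$ by the identity outside the block. Set $\tilde G_j=[\tilde H_jU_j]_j$ and $\tilde E_j=[\tilde E_{j+1}\tilde RU_j]_j$.

**Step 3.** Return
$$\tilde Q=\Delta^{-1}-\sum_{j<J}\tilde E_j\tilde T_j\tilde R^T\tilde E_{j+1}^T,\qquad \tilde L=\log\det\Delta+\sum_{j<J}L_j,\tag{7}$$
keeping $\tilde Q$ in factored form.

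### 2.3. The low frequencies and the final estimator

Choose the unit of length so that $\omega_c=1$. Suppose that $f$ agrees with a smooth density $f^\circ$ for $|\omega|>1$. As in (3),
$$\Sigma=\Sigma^\circ+\Phi_0T\Phi_0^T,\qquad T(k,l)=K(k-l)-K^\circ(k-l),\tag{8}$$
where $\Sigma^\circ$ and $K^\circ$ correspond to $f^\circ$. We multiply by $T$ with the fast Fourier transform. We solve systems in $\Sigma$ by iteration, with the inverse (7) of $\Sigma^\circ$ as a preconditioner.

Now let the model depend on a parameter $\theta$. If $f_\theta$ is smooth, our objective is the log-likelihood $\ell(\theta)$ itself. Otherwise we draw independent vectors $z_1,\dots,z_m\sim N(0,I_N)$, use the same draws for every $\theta$, and take the objective
$$\ell_m(\theta)=-\frac1{2m}\sum_{n=1}^mz_n^T(\log\Sigma_\theta)z_n-\frac12Y^T\Sigma_\theta^{-1}Y.\tag{9}$$
The matrix logarithm is evaluated from
$$\log\Sigma=\int_{-\infty}^\infty e^u\big\{(1+e^u)^{-1}I-(\Sigma+e^uI)^{-1}\big\}\,du.\tag{10}$$
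This only requires solving systems with an enlarged nugget. Finally, we interpolate the objective by polynomials on small cubes of the parameter set and maximize each polynomial globally. The best point found is $\hat\theta$.

## 3. Asymptotic Results

Fix $d$, $\sigma>1$ and $A\ge2$. We use the following conditions.

**(C.1)** The density $f$ is even. For some $\gamma\in[d+1/A,A]$,
$$f(\omega)\ge A^{-1}(1+|\omega|)^{-\gamma},\qquad |\partial_a^nf(\omega)|\le A^{n+1}n!^\sigma(1+|\omega|)^{-\gamma-n}$$
for all $\omega$, all $n\ge0$ and all coordinates $a$.

**(C.2)** The density $f$ is even and measurable. There is a density $f^\circ$ satisfying (C.1) such that $A^{-1}f^\circ\le f\le Af^\circ$ everywhere and $f=f^\circ$ for $|\omega|>1$.

**(C.3)** The model is $\Sigma_\theta=K[f_\theta]+\tau_\theta I$, where $\theta\in\Theta=[0,1]^p$, $p$ is fixed and $0\le\tau_\theta\le A$. Both $f_\theta(\omega)$ and $\tau_\theta$ extend holomorphically in $\theta$ to the points within distance $1/A$ of $\Theta$. For $\theta\in\Theta$ and $\zeta\in\mathbb C^p$ with $|\zeta|<1/A$,
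$$|f_{\theta+\zeta}(\omega)|\le A(1+|\omega|)^{A|\zeta|}f_\theta(\omega),\qquad |\tau_{\theta+\zeta}|\le A\tau_\theta .$$

None of these conditions concerns the sites, and none requires isotropy. By Cauchy's estimates, every Matérn density satisfies (C.1) for some $A$. Model (1) satisfies (C.2) whenever $g$ is even and bounded above and away from zero; one takes $f^\circ=\phi\{\chi+(1-\chi)\|\omega\|^{-\gamma}\}$.

Condition (C.3) holds for the Matérn family when the variance, range and smoothness lie in compact subintervals of $(0,\infty)$. It also holds for (1) with fixed knots and cutoff, when $\phi$, $\gamma-d$ and the B-spline coefficients lie in such intervals. The nugget may be absent or may vary in such an interval.

We count arithmetic operations on real numbers. Locating a site on a grid, evaluating an elementary function or $f$, and drawing a normal variable each count as one operation. Under (C.2) we assume instead that $f^\circ$ and the covariance $K$ can be evaluated. The letters $c$ and $C$ denote positive constants that depend only on $d,\sigma,A$ and, where relevant, $p$.

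**Theorem 1.** *Assume (C.1). For any distinct sites and any nonnegative diagonal $V$, the algorithm of Section 2.2 uses at most $CN\Lambda^{\sigma(4d+1)+2}$ operations, and*
$$\|\tilde Q-\Sigma^{-1}\|\le\varepsilon,\qquad |\tilde L-\log\det\Sigma|\le\varepsilon .$$
*A product $\tilde Qy$ can be computed within the same number of operations, as can $\Sigma y$ with error at most $\varepsilon\|y\|$. Any single entry of $\tilde Q$ takes at most $C\Lambda^C$ operations.*

**Remark 1.** If $q$ and $\varepsilon$ are bounded below by a fixed power of $1/N$, then $\Lambda=O(\log N)$. For independent sites with a uniformly bounded density, a union bound gives $q\ge N^{-3}$ with probability $1-O(1/N)$. The theorem applies equally to transects, nested clusters and designs with holes, on fixed or expanding domains.

**Corollary 2.** *Assume (C.1), and divide the $N$ sites into observation sites and prediction sites. After $CN\Lambda^C$ operations, any kriging weight, kriging variance or covariance of two kriging errors can be computed to within $\varepsilon$ in $C\Lambda^C$ operations. The vector of all predictions can be computed to within $\varepsilon\|Y\|$ in $CN\Lambda^C$ operations.*

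For the semiparametric model, let $D=\max_{i,i'}|s_i-s_{i'}|$ and $M=(2+D)^d$. Up to a constant, $M$ is the number of Nyquist cells in a cube containing the sites.

**Theorem 3.** *Assume (C.2) and $\|V\|\le1/\varepsilon$. For any distinct sites and any $y$, the vectors $\Sigma y$ and $\Sigma^{-1}y$ can be computed to within $\varepsilon\|y\|$ in $C(N+M\log M)\Lambda^C$ operations. The same holds for the vector of kriging predictions when some of the sites are prediction sites. Moreover, $\log\det\Sigma$ can be computed to within $\varepsilon$ in $C(N+M^3)\Lambda^C$ operations.*

**Remark 2.** On a fixed domain $M$ is bounded, so the whole likelihood of model (1) has nearly linear cost. With the cutoff at the mean Nyquist frequency, $M$ is of order $N$. Kriging is then still nearly linear, but the bound for the determinant is not. Part (b) of the next theorem shows that estimation does not need the determinant.

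**Theorem 4.** *Assume (C.3), and let the sites be arbitrary and distinct.*

*(a) Suppose that every $f_\theta$ satisfies (C.1). For any data with $\|Y\|^2\le N/\varepsilon$, a deterministic algorithm using $CN\Lambda^C$ operations returns $\hat\theta$ with*
$$\ell(\hat\theta)\ge\max_\Theta\ell-\varepsilon .$$

*(b) Suppose that every $f_\theta$ satisfies (C.2). Let $Y\sim N(0,\Sigma_*)$, where $\Sigma_*$ is nonsingular with diagonal entries at most $A$. Let $\ell_*$ be the log-likelihood at $\Sigma_*$, and put $\Gamma=\max\{0,\ell_*-\max_\Theta\ell\}$. For any $\delta\in[\varepsilon,1]$, a randomized algorithm using $C\delta^{-2}(N+M\log M)\Lambda^C$ operations returns $\hat\theta$ such that, with probability at least $1-\varepsilon$ over the data and the random draws,*
$$\ell(\hat\theta)\ge\max_\Theta\ell-\delta(1+\Gamma).$$
*If the model is correctly specified, then $\Gamma=0$.*

**Remark 3.** Consider a correctly specified spline model (1) with $M=O(N)$ and $\log(1/q)=O(\log N)$. Take $\varepsilon=1/N$ and $\delta=1/\log N$. In $N(\log N)^{O(1)}$ operations we obtain an estimator of the spline coefficients, the tail amplitude and the decay rate whose exact log-likelihood is within $o_P(1)$ of the global maximum. Any limit theorem valid for all such near-maximizers therefore applies to $\hat\theta$. No identifiability, concavity or starting value is needed, and the condition number of $\Sigma_\theta$ may diverge.

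## 4. Discussion Remarks

The algebraic tail in (1) was introduced to improve prediction. Our results show that it also makes computation fast. It ensures that the densities $f_j$ and $f_{j+1}$ have bounded ratio, and this comparison passes to covariance matrices at any sites. The argument does not apply to a Gaussian or truncated spectrum, and we make no claim for those cases.

The results are bounds on arithmetic complexity, and we report no numerical experiments. The powers of $\Lambda$ are large, and we have not tried to reduce them. Where the assumptions of [11, 12] hold, their logarithmic factors are smaller.

The global search in Theorem 4 has cost exponential in $p$, and it treats the knots and cutoff as fixed. The cost of one solve in Theorem 3 does not depend on the number of knots. We leave open whether the likelihood can be maximized in nearly linear time when that number grows as a power of $N$.

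## Appendix A. Proof of Theorem 1 and Corollary 2

Call a quantity *negligible* if it is at most $C(Nr/q)^C\exp(-cr^{1/\sigma})$. Since $2^J\le2r/q$, a negligible quantity remains negligible when multiplied by $C^J$ or by a fixed power of $Nr/q$. Only finitely many choices of these constants occur below, and none depends on $C_0$. Taking $C_0$ large therefore makes every negligible quantity smaller than both $\varepsilon$ and any prescribed positive constant.

We begin with three estimates. Put $\hat v(\omega)=\sum_iv_ie^{-\mathrm i\omega\cdot s_i}$, so that $v^*K[g]w=\int\overline{\hat v}\,\hat w\,g$. If $|g|\le F$, the Cauchy–Schwarz inequality gives
$$|v^*K[g]w|^2\le(v^*K[F]v)(w^*K[F]w).\tag{A.1}$$

Next, (C.1), (2) and the Leibniz rule give, uniformly in $j\ge0$,
$$f_j\ge c(2^j+|\omega|)^{-\gamma},\qquad |\partial_a^nf_j|\le C^{n+1}n!^\sigma2^{-jn}(2^j+|\omega|)^{-\gamma}.\tag{A.2}$$
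Here we used that $|\omega|\ge2^{j-1}$ on the support of $1-\chi(2^{-j}\omega)$.

Finally, for $x,\beta>0$, the choice $n=\lfloor(x/(e\beta))^{1/\sigma}\rfloor$ shows that
$$\inf_{n\ge0}(\beta/x)^nn!^\sigma\le e\exp\{-(x/(e\beta))^{1/\sigma}\}.\tag{A.3}$$
Integrating by parts in the direction of the largest coordinate of $x$, and applying (A.3), we obtain
$$|\psi(x)|+|t_j(x)|+2^{2j\nu}|K_j(2^{-j}x)|\le C\exp(-c|x|^{1/\sigma}).\tag{A.4}$$
By the Schur test, $\|R\|+\|T_j\|\le C$. Likewise the operator norms of $R-\tilde R$ and $T_j-\tilde T_j$, and the Frobenius norm of $\Phi_j-\tilde\Phi_j$, are negligible.

**Lemma 1 (conditioning).** *The identities (3)–(5) hold, and*
$$\|G_j\|+\|H_j\|+\|W_j\|+\|W_j^{-1}\|\le C .$$

*Proof.* The function $\chi(u/4)$ equals one for $|u|\le2$ and vanishes for $|u|\ge4$. Since $2\pi-2>4$, Poisson summation gives
$$e^{\mathrm iu\cdot x}=\sum_{k\in\mathbb Z^d}e^{\mathrm iu\cdot k}\psi(x-k),\qquad |u|\le2.\tag{A.5}$$
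In $K[f_j-f_{j+1}]$, substitute $\omega=2^ju$ and expand both exponentials by (A.5). This gives the first identity in (3). The function $x\mapsto\psi(x/2-k)$ has its spectrum in $|u|\le2$. By (A.5) it equals $\sum_l\psi(l/2-k)\psi(x-l)$, and taking $x=2^{j+1}s_i$ gives the second identity.

For $v\in\mathbb R^N$, the function $w(x)=\sum_iv_i\psi(x-2^js_i)$ has Fourier transform $\chi(u/4)\hat v(2^ju)$. At most $2^d$ translates of this transform by $2\pi\mathbb Z^d$ overlap at any point. Parseval's identity and (A.2) give
$$\|\Phi_j^Tv\|^2=2^{-2j\nu}\sum_k|w(k)|^2\le C2^{-j\gamma}\int_{|\omega|\le2^{j+2}}|\hat v(\omega)|^2\,d\omega\le Cv^T\Sigma_jv .$$
Hence $\|\Sigma_j^{-1/2}\Phi_j\|\le C$. This bounds $G_j$, and therefore also $H_j$ and $W_j$.

By (3), $H_j=\Phi_j^T\Sigma_{j+1}^{-1}\Phi_j$, and
$$\Sigma_{j+1}^{-1}-\Sigma_j^{-1}=\Sigma_{j+1}^{-1}\Phi_jT_j\Phi_j^T\Sigma_j^{-1}=\Sigma_j^{-1}\Phi_jT_j\Phi_j^T\Sigma_{j+1}^{-1}.\tag{A.6}$$
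Thus $H_j-G_j=H_jT_jG_j=G_jT_jH_j$. It follows that $W_j^{-1}=I-T_jG_j$, which is bounded, and that $G_j=H_jW_j^{-1}$.

Multiplying (A.6) on the right by $\Phi_j$ gives $E_j=E_{j+1}RW_j^{-1}$. Summing (A.6) over $j$ gives the first part of (5). The second part follows from
$$\det\Sigma_j/\det\Sigma_{j+1}=\det(I+\Sigma_{j+1}^{-1}\Phi_jT_j\Phi_j^T)=\det W_j.\qquad\square$$

**Lemma 2 (decay of partial correlations).** *Let $Q=\Sigma_j^{-1}$. For any distinct sites,*
$$|Q_{ii'}|\le e\,(Q_{ii}Q_{i'i'})^{1/2}\exp\{-c|2^j(s_i-s_{i'})|^{1/\sigma}\}.$$

*Proof.* Fix a coordinate $a$. Let $P(t)=\operatorname{diag}(e^{\mathrm its_{i,a}})$ and
$$B(t)=\Sigma_j^{-1/2}P(t)\Sigma_jP(t)^*\Sigma_j^{-1/2}.$$
The matrix $P(t)$ commutes with $V$. For $n\ge1$, integration by parts therefore gives
$$B^{(n)}(0)=(-1)^n\Sigma_j^{-1/2}K[\partial_a^nf_j]\Sigma_j^{-1/2}.$$
By (A.2), $|\partial_a^nf_j|\le\beta^nn!^\sigma f_j$ with $\beta=C2^{-j}$. So (A.1) gives $\|B^{(n)}(0)\|\le\beta^nn!^\sigma$.

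Let $F(t)=B(t)^{-1}$. Since $B(0)=I$,
$$F^{(n)}(0)=-\sum_{k=1}^n\binom nkB^{(k)}(0)F^{(n-k)}(0).$$
We have $\binom nkk!^\sigma(n-k)!^\sigma\le n!^\sigma$ and $\sum_{k=1}^n2^{n-k}<2^n$. By induction, $\|F^{(n)}(0)\|\le(2\beta)^nn!^\sigma$.

Now differentiate the $(i,i')$ entry of $P(t)QP(t)^*=Q^{1/2}F(t)Q^{1/2}$ at zero. This gives
$$|s_{i,a}-s_{i',a}|^n|Q_{ii'}|\le(Q_{ii}Q_{i'i'})^{1/2}(2\beta)^nn!^\sigma .$$
Choose the coordinate in which the two sites differ most, and apply (A.3). $\square$

**Lemma 3 (truncation).** *For $0\le j\le J$ we have $\|\Sigma_j^{-1}\|\le C(r/q)^{2\nu}$. The quantities $\|\Sigma_J-\Delta\|$, $\|E_j-[E_j]_j\|_F$ and $\|G_j-[G_j]_j\|_F$ are negligible.*

*Proof.* By (A.2), $K_J(0)\ge c2^{-2J\nu}$. Since $2^Jq\ge r$, (A.4) gives
$$\|\Sigma_J-\Delta\|\le CN2^{-2J\nu}\exp(-cr^{1/\sigma}).$$
So the smallest eigenvalue of $\Sigma_J$ is at least $c2^{-2J\nu}$. For $j\le J$, (A.2) gives $f_j\ge cf_J$, and hence $\Sigma_j\succeq c\Sigma_J$. This proves the bound on the inverses.

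The function $x\mapsto x^{1/\sigma}$ is subadditive. Lemma 2 and (A.4) therefore imply
$$|E_j(i,k)|\le CN(r/q)^{2\nu}\exp\{-c|2^js_i-k|^{1/\sigma}\},$$
$$|G_j(k,l)|\le CN(r/q)^{2\nu}\sum_i\exp\{-c|2^js_i-k|^{1/\sigma}-c|2^js_i-l|^{1/\sigma}\}.$$
For a discarded entry, every exponential above involves a distance greater than $r$. The sum of the absolute values of all discarded entries is thus negligible. $\square$

In particular $\|\Sigma^{-1}\|\le e^{C\Lambda}$, a fact that we also use in Appendices B and C.

**Computing the coefficients.** The functions $\psi$ and $t_j$ are Fourier integrals over fixed cubes. The trapezoidal rule with step $2\pi/(4r)$ uses $O(r^d)$ nodes. By Poisson summation it returns the $4r$-periodization of the function. By (A.4), its error is negligible for $|x|\le r$.

Also $K_J(0)=\sum_{j\ge J}2^{-2j\nu}t_j(0)$, and the first $r$ terms give this sum with negligible error. We absorb all these errors into $\tilde\Phi_j$, $\tilde T_j$, $\tilde R$ and $\Delta$.

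**Accuracy.** Put $a_j=\|\tilde G_j-G_j\|_F$ and $a_j'=\|\tilde E_j-E_j\|_F$. Let $\eta$ denote negligible quantities that do not depend on $j$. By Lemma 3, the errors $a_J$, $a_J'$, $\|\Delta^{-1}-\Sigma_J^{-1}\|$ and $|\log\det\Delta-\log\det\Sigma_J|$ are negligible.

Suppose that $a_{j+1}$ is below a sufficiently small constant. The matrices $G_{j+1}$ and $H_j$ have rank at most $N$, so their Frobenius norms are at most $C\sqrt N$. Therefore
$$\|\tilde H_j-H_j\|_F+\|\tilde W_j-W_j\|_F\le Ca_{j+1}+\eta .$$
By Lemma 1, the singular values of $\tilde W_j$ lie in $[c,C]$. For a suitable constant $b$ it follows that $0\preceq Z\preceq(1-c)I$.

The full series in (6) sum to $\tilde W_j^{-1}$ and $\log|\det\tilde W_j|$. Their remainders are negligible, because $\#\mathcal A_j\le N(6r+1)^d$. The resolvent identity then gives
$$\|U_j-W_j^{-1}\|_F\le Ca_{j+1}+\eta .$$

Truncation does not increase the Frobenius norm. By (4) and Lemma 3,
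$$a_j\le\|\tilde H_jU_j-H_jW_j^{-1}\|_F+\|G_j-[G_j]_j\|_F\le Ca_{j+1}+\eta .$$
Downward induction gives $a_j\le(C+1)^J\eta$. This is negligible, so the smallness assumption holds at every step.

In the same way,
$$a_j'\le Ca_{j+1}'+\|E_{j+1}\|_F\,\|\tilde RU_j-RW_j^{-1}\|+\eta .$$
Here $\|E_{j+1}\|_F\le C(Nr/q)^C$, so every $a_j'$ is negligible.

Finally, $\tilde W_j-W_j$ has negligible norm and rank at most $N+\#\mathcal A_j$. Hence
$$\log|\det\tilde W_j|-\log\det W_j=\log\big|\det\{I+W_j^{-1}(\tilde W_j-W_j)\}\big|$$
is negligible in absolute value. Comparing (7) with (5) proves both error bounds. By (3), the matrix $\Delta+\sum_{j<J}\tilde\Phi_j\tilde T_j\tilde\Phi_j^T$ also approximates $\Sigma$ with negligible error.

**Cost.** At each level there are $O(Nr^d)$ active nodes. The matrices $\tilde G_j$, $\tilde H_j$, $\tilde W_j$ and $Z$ only join nodes at distance $O(r)$. For $n\le r$, the power $Z^n$ therefore has $O(r^{2d})$ entries per row, and multiplying it by $Z$ costs $O(r^{3d})$ per row.

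The $r$ products in (6) thus cost $O(Nr^{4d+1})$, which dominates the other work at that level. Storing the nodes in a search tree adds a factor $O(\Lambda)$, and there are $J=O(\Lambda)$ levels. This gives the stated bound.

Every row of $\tilde E_j$ and $\tilde\Phi_j$ is supported within distance $r$ of its rescaled site. Multiplication by $\tilde T_j$ or $\tilde R^T$ keeps supports within distance $O(r)$ of the rescaled sites. So a product with a vector takes $O(JNr^{2d}\Lambda)$ operations, and one entry of $\tilde Q$ takes $O(Jr^{2d}\Lambda)$. Theorem 1 is proved. $\square$

**Proof of Corollary 2.** Let $P$ be the matrix of kriging weights and $S$ the covariance matrix of the kriging errors. Then $\|P\|\le e^{C\Lambda}$ and $\|S\|\le CN$.

Give every prediction site an artificial nugget $\tau$. In the inverse of the resulting $N\times N$ covariance matrix, the rows for the prediction sites consist of the blocks $-(S+\tau I)^{-1}P$ and $(S+\tau I)^{-1}$. Moreover,
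$$\|\tau(S+\tau I)^{-1}P-P\|\le\frac{\|S\|\|P\|}{\tau},\qquad \|\tau I-\tau^2(S+\tau I)^{-1}-S\|\le\frac{\|S\|^2}{\tau}.$$
Take $\tau=e^{C\Lambda}$ large enough that both bounds are below $\varepsilon/2$. Then apply Theorem 1 with accuracy $\varepsilon/(2\tau^2)$, which changes $\Lambda$ only by a constant factor. $\square$

## Appendix B. Proof of Theorem 3

Apply Appendix A to $f^\circ$ with accuracy $\varepsilon'=e^{-C_1\Lambda}$, where $C_1$ is a large constant. In this appendix $r$, $t_j$ and $G_0$ refer to that computation.

Identity (8) follows from (A.5), and $\|T\|\le(2\pi)^d\sup|f-f^\circ|\le C$. By (A.4), the values $K^\circ(k)$ with $|k|>r$ have negligible absolute sum. The remaining values are obtained with negligible error from $K^\circ(k)=\sum_{j\ge0}2^{-2j\nu}t_j(2^jk)$, keeping the terms with $j\le r$ and $2^j|k|\le r$. So $T$ is available up to negligible error in operator norm.

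The nonzero columns of $\tilde\Phi_0$ lie in a cube of side $D+2r$. Multiplication by the corresponding block of $T$ is a discrete convolution. The fast Fourier transform performs it in $CM(\log M)\Lambda^C$ operations. Together with Theorem 1, this lets us apply a matrix $\tilde\Sigma$ with $\|\tilde\Sigma-\Sigma\|\le\varepsilon'$ at the stated cost.

By (C.2),
$$A^{-1}\Sigma^\circ\preceq\Sigma\preceq A\Sigma^\circ.\tag{B.1}$$
Hence $I-A^{-1}(\Sigma^\circ)^{-1}\Sigma$ has norm at most $1-A^{-2}$ with respect to the vector norm $(v^T\Sigma^\circ v)^{1/2}$. The eigenvalues of $\Sigma^\circ$ and $\Sigma$ lie in $[e^{-C\Lambda},e^{C\Lambda}]$, with $C$ independent of $C_1$.

Let $\tilde Q$ be the approximation to $(\Sigma^\circ)^{-1}$. For large $C_1$, the map
$$v\mapsto v+A^{-1}\tilde Q(y-\tilde\Sigma v)$$
is a contraction in the same norm, with factor at most $1-A^{-2}/2$. Its fixed point is $\tilde\Sigma^{-1}y$. Starting from zero, $O(\Lambda)$ iterations give $\Sigma^{-1}y$ to within $\varepsilon\|y\|$.

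For kriging, first solve the system at the observation sites, with accuracy improved by a factor $CN$. Then pad the solution with zeros and multiply by the covariance matrix of all sites.

For the determinant, (8) gives $\det\Sigma=\det\Sigma^\circ\det(I+TG_0)$. As in Lemma 1,
$$(I+TG_0)^{-1}=I-T\Phi_0^T\Sigma^{-1}\Phi_0,$$
and this is bounded by (B.1). The rank argument of Appendix A shows that replacing $T$ and $G_0$ by their computed versions changes the log-determinant negligibly. Since $\tilde G_0$ is supported on a cube of side $D+2r$, the resulting determinant is that of a block of order $CM\Lambda^C$. Gaussian elimination evaluates it at the stated cost. $\square$

## Appendix C. Proof of Theorem 4

In the first three steps we assume that $\|Y\|$ and all $\|z_n\|$ are at most $e^{C\Lambda}$.

**Holomorphic extension.** Fix $\theta\in\Theta$. By Lemma 3 and (B.1), the eigenvalues of $\Sigma_\theta$ lie in $[e^{-C\Lambda},e^{C\Lambda}]$.

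Let $F=A(1+|\omega|)^{A|\zeta|}f_\theta$, which dominates $|f_{\theta+\zeta}|$, and let $\Omega=e^{C_2\Lambda}$. If $|\zeta|\le1/(2A^2)$, the frequencies $|\omega|>\Omega$ contribute at most $CN\Omega^{-1/(2A)}$ to $\|K[F]\|$. For large $C_2$ this is below the smallest eigenvalue of $\Sigma_\theta$. If also $|\zeta|\le1/\Lambda$, then $F\le Cf_\theta$ for $|\omega|\le\Omega$.

Thus $K[F]\preceq C\Sigma_\theta$. By (A.1) and (C.3),
$$\|\Sigma_\theta^{-1/2}\Sigma_{\theta+\zeta}\Sigma_\theta^{-1/2}\|\le C,\qquad |\zeta|\le c/\Lambda .$$
This matrix is holomorphic in $\zeta$ and equals $I$ at zero. By the Schwarz lemma, after reducing $c$ it stays within distance $1/2$ of $I$. Therefore
$$\operatorname{Re}\,v^*\Sigma_{\theta+\zeta}v\ge e^{-C\Lambda}\|v\|^2,\qquad \|(\Sigma_{\theta+\zeta}+tI)^{-1}\|\le(t+e^{-C\Lambda})^{-1}\quad(t\ge0).$$

Using (10) and $\log\det\Sigma=\operatorname{tr}\log\Sigma$, we conclude that $\ell$ and $\ell_m$ extend holomorphically to distance $c/\Lambda$ from $\Theta$, with modulus at most $e^{C\Lambda}$. By Cauchy's estimate, their Lipschitz constants on $\Theta$ are at most $e^{C\Lambda}$.

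**Evaluation.** Under (C.1), Theorem 1 evaluates $\ell(\theta)$ to accuracy $e^{-C_3\Lambda}$ for any fixed $C_3$.

Under (C.2), consider the integrand of (10) at a scalar $x\in[e^{-C\Lambda},e^{C\Lambda}]$, namely
$$\frac{e^u(x-1)}{(1+e^u)(x+e^u)}.$$
It is holomorphic for $|\operatorname{Im}u|\le\pi/2$ and bounded there by $e^{C\Lambda-|\operatorname{Re}u|}$. The trapezoidal rule with step $h\le1$ therefore has error at most $e^{C\Lambda-\pi^2/h}$; see [22].

Take $h=c/\Lambda$ and discard the nodes with $|u|>C\Lambda$. This gives accuracy $e^{-C_3\Lambda}$ with $O(\Lambda^2)$ nodes. Each node requires one solve for each $z_n$, with a nugget of at most $e^{C\Lambda}$. By Theorem 3, one evaluation of $\ell_m$ costs $Cm(N+M\log M)\Lambda^C$ operations.

**Global maximization.** Divide $\Theta$ into $O(\Lambda^p)$ cubes whose side is a small fixed fraction of the radius $c/\Lambda$. On each cube, the Taylor polynomial of degree $n$ approximates the objective to within $e^{C\Lambda}2^{-n}$. Tensor Chebyshev interpolation has Lebesgue constant $O((\log n)^p)$. Taking $n=\lceil C\Lambda\rceil$, we obtain from $O(\Lambda^{2p})$ evaluations a piecewise polynomial within $\varepsilon/100$ of the objective.

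The solvability of $O(p)$ real polynomial inequalities of degree $O(n)$ in a fixed number $p$ of variables can be decided with $n^{O(p)}$ arithmetic operations [23]. On each cube, bisection on the level finds the maximum of the polynomial to within $\varepsilon/100$. Bisection on the coordinates then finds a subcube of side $e^{-C\Lambda}$ containing a point at which that level is reached.

By the Lipschitz bound, we obtain a maximizer of the objective to within $\varepsilon/4$, using $C\Lambda^C$ further operations. This proves (a).

**The effect of randomization.** Let $\mathcal N\subset\Theta$ be a deterministic grid of mesh $e^{-C\Lambda}$. Choose it so fine that, under the norm bounds assumed above, rounding to $\mathcal N$ changes $\ell$ and $\ell_m$ by at most $\delta/4$. Put
$$u=\log(6\,\#\mathcal N/\varepsilon)=O(\Lambda),\qquad m=\lceil4\cdot10^4u^3/\delta^2\rceil,\qquad \alpha=2\sqrt{u/m}\le\frac{\delta}{100u}.$$
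By Markov's inequality, the norm bounds hold with probability at least $1-\varepsilon/2$.

We round the computed maximizer to $\mathcal N$. This gives $\hat\theta\in\mathcal N$ with $\ell_m(\hat\theta)\ge\max_\Theta\ell_m-\delta/2$, at the cost stated in (b).

Let $\lambda_1,\dots,\lambda_N$ be the logarithms of the eigenvalues of $\Sigma_*^{-1/2}\Sigma_\theta\Sigma_*^{-1/2}$, and put $\rho(\theta)=(\sum_i\lambda_i^2)^{1/2}$. The exponential metric increasing inequality [24], which holds for any two positive definite matrices, states that
$$\|\log\Sigma_\theta-\log\Sigma_*\|_F\le\rho(\theta).$$

For a symmetric matrix $B$ and a standard normal vector $z$,
$$P\big(|z^TBz-\operatorname{tr}B|>2\|B\|_F\sqrt u+2\|B\|u\big)\le2e^{-u}.$$
This is the Chernoff bound obtained from $\log E\,e^{t(\xi^2-1)}\le t^2/(1-2|t|)$, valid for $\xi\sim N(0,1)$ and $|t|<1/2$.

Write $w(\theta)=\ell_m(\theta)-\ell(\theta)$, and let $w_*$ be the same quantity computed at $\Sigma_*$. Apply the last inequality to the block diagonal matrix with $m$ blocks $(\log\Sigma_\theta-\log\Sigma_*)/m$. With probability at least $1-2e^{-u}$,
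$$|w(\theta)-w_*|\le\alpha\rho(\theta).\tag{C.i}$$

On the other hand, Gaussian integration gives
$$E\exp\{(\ell(\theta)-\ell_*)/2\}=\prod_i\cosh(\lambda_i/2)^{-1/2}\le\cosh(\rho(\theta)/2)^{-1/2}\le\sqrt2\,e^{-\rho(\theta)/4}.$$
Here we used $\cosh x\cosh y\ge\cosh\sqrt{x^2+y^2}$, which follows by comparing power series. By Markov's inequality, with probability at least $1-e^{-u}$,
$$\rho(\theta)\le4u+2+2\{\ell_*-\ell(\theta)\}.\tag{C.ii}$$
A union bound shows that (C.i) and (C.ii) hold throughout $\mathcal N$ with probability at least $1-\varepsilon/2$.

Let $\theta_1\in\mathcal N$ be nearest to a maximizer of $\ell$, and put $\kappa=\max_\Theta\ell-\ell(\hat\theta)$. Then $\ell(\theta_1)\ge\max_\Theta\ell-\delta/4$. On the events above,
$$\kappa\le\tfrac34\delta+w(\hat\theta)-w(\theta_1)\le\tfrac34\delta+\alpha\{\rho(\hat\theta)+\rho(\theta_1)\}\le\tfrac34\delta+\alpha(8u+5+4\Gamma+2\kappa).$$
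Since $u\ge1$ and $\alpha\le\delta/(100u)$, we obtain
$$0.98\,\kappa\le0.88\,\delta+0.04\,\delta\Gamma .$$
Hence $\kappa\le\delta(1+\Gamma)$, which proves (b). $\square$

## References

[1] M. L. Stein, *Interpolation of Spatial Data: Some Theory for Kriging*, Springer, 1999.

[2] H. K. Im, M. L. Stein, Z. Zhu, Semiparametric estimation of spectral density with irregular observations, Journal of the American Statistical Association 102 (2007) 726–735.

[3] S. Yang, Z. Zhu, Semiparametric estimation of spectral density function for irregular spatial data, arXiv:1508.06886 (2015).

[4] C. Huang, T. Hsing, N. Cressie, Spectral density estimation through a regularized inverse problem, Statistica Sinica 21 (2011) 1115–1144.

[5] A. V. Vecchia, Estimation and model identification for continuous spatial processes, Journal of the Royal Statistical Society, Series B 50 (1988) 297–312.

[6] M. Katzfuss, A multi-resolution approximation for massive spatial datasets, Journal of the American Statistical Association 112 (2017) 201–214.

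[7] V. Minden, A. Damle, K. L. Ho, L. Ying, Fast spatial Gaussian process maximum likelihood estimation via skeletonization factorizations, Multiscale Modeling & Simulation 15 (2017) 1584–1611.

[8] H. Chen, L. Ding, R. Tuo, Kernel packet: an exact and scalable algorithm for Gaussian process regression with Matérn correlations, Journal of Machine Learning Research 23 (2022).

[9] C. J. Geoga, Fast machine-precision spectral likelihoods for stationary time series, arXiv:2404.16583 (2024).

[10] C. J. Geoga, P. G. Beckman, Fast nonparametric spectral density estimation from irregularly sampled data, arXiv:2503.00492 (2025).

[11] F. Schäfer, T. J. Sullivan, H. Owhadi, Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity, Multiscale Modeling & Simulation 19 (2021) 688–730.

[12] F. Schäfer, M. Katzfuss, H. Owhadi, Sparse Cholesky factorization by Kullback–Leibler minimization, SIAM Journal on Scientific Computing 43 (2021) A2019–A2046.

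[13] N. Angleitner, M. Faustmann, J. M. Melenk, H-inverses for RBF interpolation, Advances in Computational Mathematics 49 (2023).

[14] M. L. Stein, J. Chen, M. Anitescu, Stochastic approximation of score functions for Gaussian processes, Annals of Applied Statistics 7 (2013) 1162–1191.

[15] K. C. Chou, A. S. Willsky, A. Benveniste, Multiscale recursive estimation, data fusion, and regularization, IEEE Transactions on Automatic Control 39 (1994) 464–478.

[16] H. Owhadi, Multigrid with rough coefficients and multiresolution operator decomposition from hierarchical information games, SIAM Review 59 (2017) 99–149.

[17] S. Jiang, L. Greengard, A dual-space multilevel kernel-splitting framework for discrete and continuous convolution, Communications on Pure and Applied Mathematics 78 (2025).

[18] M. L. Stein, J. Chen, M. Anitescu, Difference filter preconditioning for large covariance matrices, SIAM Journal on Matrix Analysis and Applications 33 (2012) 52–72.

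[19] J. M. Combes, L. Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators, Communications in Mathematical Physics 34 (1973) 251–270.

[20] K. Gröchenig, A. Klotz, Norm-controlled inversion in smooth Banach algebras, II, Mathematische Nachrichten 287 (2014) 917–937.

[21] E. Aune, D. P. Simpson, J. Eidsvik, Parameter estimation in high dimensional Gaussian distributions, Statistics and Computing 24 (2014) 247–263.

[22] L. N. Trefethen, J. A. C. Weideman, The exponentially convergent trapezoidal rule, SIAM Review 56 (2014) 385–458.

[23] J. Renegar, On the computational complexity and geometry of the first-order theory of the reals, Part I, Journal of Symbolic Computation 13 (1992) 255–299.

[24] R. Bhatia, On the exponential metric increasing property, Linear Algebra and its Applications 375 (2003) 211–220.
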